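# The Exact Power of ERM for Agnostic Robust and Multi-Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust loss depends on the predictions at several points at once, whereas empirical risk minimization (ERM) scores each point separately. Ahmadi, Blum, Montasser and Stangl (2023) showed that an ERM oracle nevertheless gives robust risk $2\,\mathsf{OPT}+\varepsilon$, and studied the same guarantee for the worst of several groups. How much of this loss is forced by the oracle?

We answer this question for every loss that depends on the labels of at most $k$ points. The best guarantee obtainable from an ERM oracle is exactly the integrality gap curve of the basic linear program for the associated constraint satisfaction problem. The curve is attained with a number of calls independent of the dimension $d$ of the class. Any fixed improvement requires $\Omega(2^{d/(k+1)})$ calls, whatever the sample size, running time or form of the predictor. We prove a matching characterization for several groups. For the robust loss with $K$ labels, the optimal factor is $2-2/K$ for one group (when $k\ge K-1$) and $2-2^{1-k}$ for two or more groups.

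## 1 Introduction

A predictor is robust on an example if it is correct on every allowed perturbation of that example. Standard training minimizes the number of misclassified points, which is a different objective. It is natural to ask whether standard training, used as a subroutine, is enough to obtain robustness. The question matters even when perturbations are few: the defense of Xiang et al. (2022) against image patches needs a classifier that is correct on a short list of masked copies of each image.

Ahmadi et al. (2023) studied the agnostic case, where the best hypothesis has robust risk $\mathsf{OPT}>0$. They showed that ERM on the augmented data can be far from optimal. Building on Feige et al. (2015), they obtained robust risk $2\,\mathsf{OPT}+\varepsilon$ from a majority vote of ERM outputs. They also introduced *multi-robustness*, which measures the robust risk on the worst of several groups, again with a factor of 2, and asked whether their multi-group bounds can be improved.

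The same issue arises in strategic classification, multiple-instance learning and probabilistic robustness. In each case the loss couples several predictions, and we would like to know the best that *any* reduction to ERM can do.

**Our Contributions.** A family $\Gamma$ of losses on at most $k$ labels defines a valued constraint satisfaction problem (CSP). Let $\mathrm{gap}_1(c)$ be the largest optimum of an instance whose basic linear programming (LP) relaxation has value at most $c$. This curve depends only on $\Gamma$.

Theorem 1 attains risk $\mathrm{gap}_1(\mathsf{OPT}+\varepsilon)+\varepsilon$ with $O(k^2K/\varepsilon^2)$ ERM calls and a sample of size linear in the dimension $d$. Theorem 2, our main result, shows that beating the curve takes exponentially many calls in $d$. It is unconditional and allows improper predictors that call the oracle at test time.

A dichotomy follows (Corollary 3). Risk $\mathsf{OPT}+\varepsilon$ is attainable with polynomially many calls exactly when $\Gamma$ satisfies the algebraic condition that separates the tractable finite-valued CSPs from the NP-hard ones.

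Section 4 gives the exact curve $\mathrm{gap}_g$ for deterministic predictors on $g$ groups. Section 5 evaluates these curves:

| Problem | Best guarantee for $\mathsf{OPT}\le 1/2$, up to $\varepsilon$ |
|---|---|
| Robust loss, $K$ labels, $k\ge K-1$ perturbations | $(2-2/K)\,\mathsf{OPT}$ |
| Multi-robust loss, $g\ge2$ groups, any $K\ge2$ | $(2-2^{1-k})\,\mathsf{OPT}$ |
| Strategic or multiple-instance loss | $\min\{k\,\mathsf{OPT},1/2\}$ |
| Binary robust loss that forgives $t-1\ge1$ errors | at least $2^{-t}$, even if $\mathsf{OPT}=0$ |

In particular, no constant below 2 is possible for multi-robustness uniformly in $k$, even with two labels and two groups.

### 1.1 Related Work

**Adversarial Learning using Oracles.** Feige et al. (2015) and Attias et al. (2022) use ERM to minimize the worst-case *average* error of a mixture of hypotheses. Feige et al. (2018) found that multiclass robust inference differs sharply from the binary case. Montasser et al. (2020) reduce realizable robust learning to standard learning and prove an $\Omega(\log k)$ bound on the number of calls. Montasser (2026) and Hanneke and Shaeiri (2026) obtain sample complexity linear in the VC dimension from a *robust* ERM oracle. The latter avoid the factor 2 for binary labels by learning the threshold of the vote. Montasser also shows that, for unrestricted perturbation sets, the number of calls must grow with the dual VC dimension. Our lower bound already applies with two perturbations.

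**Multi-group Learning.** Larsen et al. (2024) show that derandomizing multi-distribution learning is computationally hard when the number of groups and $1/\varepsilon$ grow. Our lower bound holds with both fixed. Section 4 borrows their idea of treating heavy points separately and rounding the others by hashing.

**The Basic LP.** Kolmogorov et al. (2015) characterize when the basic LP is exact, and Thapper and Živný (2016) show that all other finite-valued CSPs are NP-hard. Its integrality gap is known to govern constant-time algorithms (Yoshida, 2011), multiway partitioning problems (Ene et al., 2013) and streaming algorithms (Fei et al., 2025; Singer et al., 2026). To our knowledge it has not been connected to learning with an ERM oracle.

## 2 Setup and Notation

Let $\mathcal X$ be a countable domain and $\mathcal Y$ a set of $K\ge2$ labels. Write $\Delta(\mathcal Y)$ for the distributions on $\mathcal Y$, and identify a label with its point mass. Throughout, $\varepsilon,\delta\in(0,1)$.

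**Losses.** Let $\Gamma$ be a finite set of functions $\varphi:\mathcal Y^r\to[0,1]$, with arities $r\le k$. An *example* is $e=(\varphi,z_1,\dots,z_r)$, where $\varphi\in\Gamma$ and the $z_i\in\mathcal X$ are distinct. A predictor $h:\mathcal X\to\mathcal Y$ has loss and risk
$$\ell(h,e)=\varphi(h(z_1),\dots,h(z_r)),\qquad L_D(h)=\mathbb E_{e\sim D}\,\ell(h,e).$$
The learner samples from $g\ge1$ unknown distributions $D_1,\dots,D_g$, one per group. The benchmark for a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is
$$\mathsf{OPT}=\inf_{h\in\mathcal H}\max_{j\in[g]}L_{D_j}(h).$$

The *robust loss* consists of the functions $\varphi_y(a)=\mathbb 1[\exists i:a_i\ne y]$ of arity at most $k$. A labeled point $(x,y)$ with perturbation set $\mathcal U(x)$ is the example $(\varphi_y,\mathcal U(x))$. Conversely, all distributions over such examples arise from one fixed, known $\mathcal U$ and fixed groups. To see this, add natural points $x=(j,z_1,\dots,z_r)$, on which all hypotheses take a default label. Put $x$ in group $j$ and set $\mathcal U(x)=\{z_1,\dots,z_r\}$.

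**The oracle.** Given a finite weighted labeled set, the ERM oracle returns some $h\in\mathcal H$ of least weighted error. Equivalently, it minimizes any *linear query* $Q(h)=\sum_z u_z(h(z))$, a finite sum with $u_z:\mathcal Y\to\mathbb R$. Indeed, one can give $(z,y)$ the weight $\max u_z-u_z(y)$.

The learner accesses $\mathcal H$ only through this oracle. It knows a bound $d\ge1$ on the VC dimension of $\{(z,y)\mapsto\mathbb 1[h(z)=y]:h\in\mathcal H\}$. This dimension equals $\mathrm{vc}(\mathcal H)$ for binary labels and is always at most $\log_2|\mathcal H|$.

**The gap curve.** For $f:\mathcal X\to\Delta(\mathcal Y)$, define
$$\hat\ell(f,e)=\min_\lambda\ \mathbb E_{a\sim\lambda}\,\varphi(a),\qquad \tilde\ell(f,e)=\mathbb E_{a\sim f(z_1)\times\dots\times f(z_r)}\,\varphi(a),$$
where $\lambda$ ranges over distributions on $\mathcal Y^r$ with marginals $f(z_1),\dots,f(z_r)$. Let $\hat L_D$ and $\tilde L_D$ be the corresponding risks. Both equal $L_D$ on ordinary predictors.

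**Definition 1.** An *instance* $I$ consists of a finite set $V$, a set of *atoms* $A\subseteq V$, and distributions $\nu_1,\dots,\nu_g$ over examples on $V$. A map $p:V\to\Delta(\mathcal Y)$ is *admissible* if it is a point mass at every atom. Minimizing over admissible $p$, put
$$\mathrm{lp}(I)=\min_p\max_j\hat L_{\nu_j}(p),\qquad \mathrm{val}(I)=\min_p\max_j\tilde L_{\nu_j}(p),$$
$$\mathrm{gap}_g(c)=\sup\{\mathrm{val}(I):\mathrm{lp}(I)\le c\}.$$

For $g=1$, $\mathrm{val}(I)$ is the cost of the best assignment $V\to\mathcal Y$, since $\tilde L_\nu(p)$ is an average of such costs. Atoms can then be dropped, and $\mathrm{gap}_1$ is the integrality gap curve of the basic LP.

## 3 Minimizing a General Loss Using an ERM Oracle

We begin with a small instance that exhibits a gap.

**Example 1.** Take the robust loss with $k\ge K-1$, and let $V$ be the set of unordered pairs of labels. Draw $y$ uniformly and apply $\varphi_y$ to the $K-1$ pairs containing $y$. Any two of these examples make conflicting demands on a common point, so every assignment has cost at least $1-1/K$. Now let $p$ be uniform on the two labels of each pair. Within one example we can couple the points so that they all take the label $y$ with probability $1/2$. Hence $\mathrm{lp}\le1/2$.

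Our two theorems show that such instances are the only obstacle to learning with ERM, and that each of them is an obstacle.

**Theorem 1.** *Let $T=O\big(k^2(K+\ln g)/\varepsilon^2\big)$ and $m=O\big((k^2K^2d+\ln\frac g{\varepsilon\delta})/\varepsilon^2\big)$. There is a learner that uses $T$ oracle calls and $m$ examples per group and, with probability at least $1-\delta$, outputs a distribution over predictors $F$ with*
$$\max_j\ \mathbb E_F\,L_{D_j}(F)\le\mathrm{gap}_1(\mathsf{OPT}+\varepsilon)+\varepsilon .$$
*For $g=1$ the output can be a single deterministic predictor.*

**Theorem 2.** *Fix $\Gamma$, $g$, $c$ and $s<\mathrm{gap}_g(c)$. There is a constant $C$ such that for all integers $d,m\ge1$ the following holds on a domain of at most $Cm^2$ points.*

*Consider a randomized learner that draws at most $m$ examples per group and outputs a predictor $F$. Suppose that training, and each evaluation of $F$, use at most $2^{d/(k+1)}/C$ oracle calls. Then there are a class with $|\mathcal H|\le2^d$ and distributions with $\mathsf{OPT}\le c$ such that*
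$$\Pr\big[\max_jL_{D_j}(F)>s\big]\ge0.9 .$$
*The oracle is exact, returns whole truth tables, and breaks ties lexicographically.*

Here $F(z)$ may be any function of $z$, the sample, the learner's coins and the oracle's replies.

**Remark 1.** The two bounds match. Let $c_0=\min_{\varphi,a}\varphi(a)$ and $c>c_0$. Take an instance with $\mathrm{lp}\le c+\varepsilon$, and mix into every group, with weight $\varepsilon/(c+\varepsilon-c_0)$, an example on new points whose least cost is $c_0$. This shows that $\mathrm{gap}_g(c+\varepsilon)\le\mathrm{gap}_g(c)+\varepsilon/(c-c_0)$.

The exponential dependence on $d$ is also tight. With the other parameters fixed, $\mathcal H$ has $2^{O(d)}$ labelings of a sample of size $O(d)$, by Sauer's lemma. They can be listed with $2^{O(d)}$ calls, by extending partial labelings one point at a time. By Lemma 6 below, the best hypothesis found has risk at most $\mathsf{OPT}+\varepsilon$.

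A *binary symmetric fractional polymorphism* of $\Gamma$ is a random commutative operation $\circ$ on $\mathcal Y$ such that, with $\circ$ applied coordinatewise,
$$\mathbb E\,\varphi(a\circ b)\le\tfrac12\big(\varphi(a)+\varphi(b)\big)\quad\text{for all }\varphi\in\Gamma\text{ and all }a,b.$$
For submodular losses, a uniform choice between $\min$ and $\max$ is one.

**Corollary 3 (Dichotomy).** *Let $\Gamma$ be rational-valued and $g=1$. If $\Gamma$ has a binary symmetric fractional polymorphism, then risk $\mathsf{OPT}+\varepsilon$ is attainable with $O(k^2K/\varepsilon^2)$ calls. Otherwise there is $\varepsilon_0>0$ for which risk $\mathsf{OPT}+\varepsilon_0$ requires $\Omega(2^{d/(k+1)})$ calls.*

### 3.1 Comparison with prior related work

Algorithm 1 below extends the game of Feige et al. (2015) from the robust loss to the convex envelope of an arbitrary loss. Like Ahmadi et al. (2023), it also keeps weights on the groups. In place of their majority vote we use an optimal rounding. That step adapts the variable folding of Raghavendra and Steurer (2009) and the rounding by symmetric operations of Dalmau et al. (2018).

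For the lower bound, replacing the variables of a gap instance by clouds and planting its local distributions is standard in the works of Section 1.1. Hiding a good hypothesis from an optimization oracle also has precedents (Hazan and Koren, 2016; Dughmi and Pour, 2026). The difficulty here is that the oracle is exact, the weights are arbitrary, and the sample can be far larger than the class. The new step is Lemma 9, which handles all weights at once without a concentration inequality.

### 3.2 Proof of Theorem 1

We minimize $\hat L$ over mixtures of hypotheses and then round. The four lemmas are proved in the Appendix. For $e=(\varphi,z_1,\dots,z_r)$ and $u\in[0,1]^{[r]\times\mathcal Y}$, let
$$\Lambda_e(u,f)=\min_{a\in\mathcal Y^r}\Big[\varphi(a)-\sum_iu_i(a_i)\Big]+\sum_i\mathbb E_{y\sim f(z_i)}u_i(y).\tag{1}$$
This is concave in $u$ and affine in $f$.

**Lemma 4.** $\hat\ell(f,e)=\max_u\Lambda_e(u,f)$.

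> **Algorithm 1.** *Input:* samples $S_1,\dots,S_g$ of size $m$, and a number of rounds $T$.
>
> Set $\eta=\sqrt{K/(8T)}$ and $\eta'=\sqrt{8\ln g/T}/(k+1)$. Let $\pi$ be uniform on $[g]$, and let $u_e\equiv1/2$ for every sampled example $e$.
>
> For $t=1,\dots,T$:
> 1. Call the oracle to get $h_t$ minimizing $\sum_j\pi_j\sum_{e\in S_j}\sum_iu_{e,i}(h(z_i))$.
> 2. Let $R^t_j=\frac1m\sum_{e\in S_j}\Lambda_e(u_e,h_t)$. Multiply each $\pi_j$ by $\exp(\eta'R_j^t)$ and normalize.
> 3. For each $e$, let $a$ attain the minimum in (1). Add $\eta\,(\mathbb 1[h_t(z_i)=y]-\mathbb 1[a_i=y])$ to each $u_{e,i}(y)$ and clip to $[0,1]$.
>
> *Output:* $f$, where $f(z)$ is the empirical distribution of $h_1(z),\dots,h_T(z)$.

The output takes values in the finite set $W\subseteq\Delta(\mathcal Y)$ of distributions whose probabilities are multiples of $1/T$.

**Lemma 5.** *The output of Algorithm 1 satisfies*
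$$\max_j\hat L_{S_j}(f)\le\min_{h\in\mathcal H}\max_jL_{S_j}(h)+k\sqrt{\tfrac K{2T}}+(k+1)\sqrt{\tfrac{\ln g}{2T}} .$$

**Lemma 6.** *With probability at least $1-\delta$, for all $j$ and all $f$ in the convex hull of $\mathcal H$,*
$$|\hat L_{S_j}(f)-\hat L_{D_j}(f)|=O\Big(kK\sqrt{d/m}+\sqrt{\ln(2g/\delta)/m}\Big).$$

**Lemma 7.** *There is a randomized procedure, depending only on $\Gamma,W,c,\varepsilon$, that turns any $f:\mathcal X\to W$ into a predictor $F$ such that $\mathbb E\,L_D(F)\le\mathrm{gap}_1(c)+\varepsilon$ for every $D$ with $\hat L_D(f)\le c$.*

*Proof of Theorem 1.* Choose $T$ and $m$ so that the error terms of Lemmas 5 and 6 are each at most $\varepsilon/4$, with failure probability $\delta/2$. Put $c=\max_j\hat L_{S_j}(f)+\varepsilon/4$. Then
$$\max_j\hat L_{D_j}(f)\le c\le\mathsf{OPT}+\varepsilon.\tag{2}$$
Lemma 7, with accuracy $\varepsilon/4$, proves the first claim.

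Let $g=1$. By Markov's inequality, a draw of $F$ has risk at most $\mathbb E\,L_{D_1}(F)+\varepsilon/4$ with probability at least $\varepsilon/5$. Take $O(\ln(2/\delta)/\varepsilon)$ draws, estimate their risks to within $\varepsilon/4$ on fresh examples, and return the best. Except with further probability $\delta/2$, its risk is at most $\mathrm{gap}_1(c)+\varepsilon$. ∎

The rounding in Lemma 7 comes from a finite linear program. Its size is independent of $d$ but can be very large in the other parameters. Section 5 gives explicit roundings for the robust and strategic losses.

### 3.3 Proof of Theorem 2

We build a *null* world in which every predictor is bad and a *planted* world in which $\mathsf{OPT}\le c$. A successful learner would tell them apart, and we show that this takes many calls.

**The two worlds.** Fix an instance $I$ with $\mathrm{lp}(I)\le c$ and $\mathrm{val}(I)=s+2\alpha$, where $\alpha>0$. Let $p$ attain $\mathrm{lp}(I)$, and for each example $e$ on $V$ let $\lambda_e$ attain $\hat\ell(p,e)$.

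Replace each $v\in V$ by a *cloud* of $M_v$ points, where $M_v=1$ for atoms and $M_v=M$ otherwise. We also call the single point of an atom's cloud an atom. The domain $\mathcal X$ is the disjoint union of the clouds. Let $\mu$ be the law of a function that labels all points independently, using $p(v)$ in the cloud of $v$. Put $N=2^d-1$ and draw $h_0,\dots,h_N$ independently from $\mu$.

- *Null world.* The class is $\{h_1,\dots,h_N\}$. To sample from group $j$, draw $e=(\varphi,v_1,\dots,v_r)\sim\nu_j$ and replace each $v_i$, independently, by a uniform point of its cloud.
- *Planted world.* The class is $\{h_0,\dots,h_N\}$. Draw $e\sim\nu_j$ and $a\sim\lambda_e$. Replace each $v_i$, independently, by a uniform point of its cloud among those that $h_0$ labels $a_i$. If there is none, use any point of the cloud.

In the null world, take any $F:\mathcal X\to\mathcal Y$ and let $p_F(v)$ be the distribution of its labels on the cloud of $v$. Then $p_F$ is admissible and $L_{D_j}(F)=\tilde L_{\nu_j}(p_F)$. Hence
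$$\max_jL_{D_j}(F)\ge s+2\alpha\quad\text{for every }F.\tag{3}$$

**The test.** Choose a constant $m'=O(\ln(2g)/\alpha^2)$ such that $m'$ fresh examples per group estimate all $g$ risks of a fixed predictor with error less than $\alpha$, with probability at least $0.99$. Run the learner, estimate the risks of its output, and *accept* if some estimate exceeds $s+\alpha$. By (3), the null world accepts with probability at least $0.99$.

Let $S$ be the list of all examples used. It has at most $n=gk(m+m')$ occurrences of points. The test makes at most $q$ calls, where
$$q\le(1+gkm')\,2^{d/(k+1)}/C.\tag{4}$$

**A hybrid world.** Say that $S$ has a *collision* if some non-atom point occurs in it twice. In the hybrid world, $S$ and $h_1,\dots,h_N$ are drawn as in the null world. We then add to the class a hypothesis $h_0\sim\lambda_S$, drawn independently of $h_1,\dots,h_N$.

If $S$ has a collision, then $\lambda_S=\mu$. Otherwise $\lambda_S$ labels the points of each sampled example according to the corresponding $\lambda_e$, and each remaining point as under $\mu$. All these choices are independent. They are consistent because the labels of atoms are deterministic.

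**Lemma 8.** *For a suitable $M=O(n^2)$, the laws of $(S,h_0,\dots,h_N)$ in the planted and hybrid worlds are within total variation distance $0.01$. In the planted world, $\mathsf{OPT}\le c$ with probability at least $0.99$.*

The proof is a likelihood calculation, given in the Appendix. It remains to compare the hybrid and null worlds. Although $\lambda_S$ can be very far from $\mu$, the next lemma shows that a linear query has limited power to separate them.

**Lemma 9.** *For every $S$, every linear query $Q$ and every $\theta$, the set $E=\{h:Q(h)<\theta\}$ satisfies $\lambda_S(E)^k\le k\,\mu(E)$.*

*Proof.* This is clear if $\lambda_S=\mu$, so assume there is no collision. Put $\chi(z)=i$ if $z$ is a non-atom point in position $i$ of a sampled example, and $\chi(z)=0$ otherwise. Draw $b_1,\dots,b_k$ independently from $\lambda_S$. With indices modulo $k$, define
$$b'_l(z)=b_{l+\chi(z)}(z).$$
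Within a sampled example, $b'_l$ reads each non-atom point from a different independent copy. Different examples and unsampled points are independent already. Each point has the same marginal as under $\mu$, so each $b'_l$ has law $\mu$.

At each point $z$, the labels $b'_1(z),\dots,b'_k(z)$ are a permutation of $b_1(z),\dots,b_k(z)$. Therefore $\sum_lQ(b'_l)=\sum_lQ(b_l)$. If all the $b_l$ lie in $E$, then some $b'_l$ does. The first event has probability $\lambda_S(E)^k$, and the second has probability at most $k\mu(E)$. ∎

Run the test in the null world, and let $Q_t$ be its $t$-th query. Order $\mathcal Y^{\mathcal X}$ by $Q_t$, breaking ties lexicographically. Let $E_t$ be the set of functions strictly before the oracle's reply, with $E_t=\emptyset$ if there is no $t$-th query.

The lexicographic rank of $h$ is its value as a base-$K$ numeral, which is a linear query. Adding a sufficiently small positive multiple of it to $Q_t$ shows that $E_t$ has the form required by Lemma 9.

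**Lemma 10.** $\mathbb E\,\mu(E_1\cup\dots\cup E_q)\le q/(N+1)$.

*Proof.* Fix $S$ and the coins, which are independent of the class. Draw a further $h_{N+1}\sim\mu$ and rerun the test with the class $\{h_1,\dots,h_{N+1}\}$. Call an index $i$ *exposed* if $h_i$ is returned in this run and differs from all the other listed hypotheses. At most $q$ indices are exposed. The run depends only on the set of hypotheses, so by symmetry $N+1$ is exposed with probability at most $q/(N+1)$.

Suppose $h_{N+1}$ lies in some $E_t$, and take the first such $t$. The two runs agree until query $t$. The oracle then returns $h_{N+1}$, which strictly precedes all of $h_1,\dots,h_N$. So $N+1$ is exposed. ∎

**Completing the proof.** Use the same $S$, coins and $h_1,\dots,h_N$ in the null and hybrid worlds. The two runs are identical unless $h_0$ lies in some $E_t$. By Lemma 9, Jensen's inequality and Lemma 10, this has probability at most
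$$\sum_{t\le q}\mathbb E\big[(k\,\mu(E_t))^{1/k}\big]\le q\,\big(kq2^{-d}\big)^{1/k}\le2\,\big(q^{k+1}2^{-d}\big)^{1/k}.$$
By (4) this is at most $0.01$ once $C\ge200(1+gkm')$. We also take $C$ large enough that $|\mathcal X|\le Cm^2$.

By Lemma 8, the planted world accepts with probability at least $0.97$. Its estimates are accurate with probability at least $0.99$, and $\mathsf{OPT}\le c$ with probability at least $0.99$. So with probability at least $0.95$, both $\mathsf{OPT}\le c$ and $\max_jL_{D_j}(F)>s$. Some fixed choice of $h_0,\dots,h_N$ achieves this probability. ∎

## 4 Deterministic Guarantees on a Set of Groups

Theorem 1 bounds the risk on each group on average over $F$. A single draw of $F$ may still be bad on some group, and multi-robustness asks for one predictor that is good on all of them.

**Summary of Results.** Theorem 2 shows that such a predictor cannot beat $\mathrm{gap}_g$. Theorem 11 shows that $\mathrm{gap}_g$ is attainable.

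### 4.1 Comparison to prior work on multi-group learning

Ahmadi et al. (2023) call a predictor $\beta$-multi-robust if its worst-group robust loss is at most $\beta(\mathsf{OPT}+\varepsilon)$. They work with $\beta=2$, and note that their benchmark is weaker than competing with the best hypothesis for each group separately.

Theorems 2, 11 and 12(b) show that the optimal $\beta$ for reductions to ERM is $2-2^{1-k}$. The optimum of each individual group is at most $\mathsf{OPT}$, so the lower bound applies to the stronger benchmark as well.

### 4.2 An algorithm attaining the curve

**Theorem 11.** *For all $\Gamma,g,\varepsilon,\delta$ there are a constant $C'$ and a learner that uses at most $C'$ oracle calls and $C'd$ examples and, with probability at least $1-\delta$, outputs a deterministic $F$ with*
$$\max_jL_{D_j}(F)\le\mathrm{gap}_g(\mathsf{OPT}+\varepsilon)+\varepsilon .$$

*Proof.* We guess the labels of the frequent points and round the other points independently. Each of the four steps fails with probability at most $\delta/4$.

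*Step 1: heavy points.* Put $\tau=\delta\varepsilon^2/(64gk)$. Call $z$ *heavy* if, for some $j$, an example from $D_j$ contains $z$ with probability at least $\tau$. There are at most $gk/\tau$ heavy points. Draw $\lceil\tau^{-1}\ln(4gk/(\tau\delta))\rceil$ examples per group and let $A$ be the set of points seen. With probability at least $1-\delta/4$, $A$ contains all heavy points.

*Step 2: relaxations.* For each $b\in\mathcal Y^A$, substitute the labels $b$ into the examples and run Algorithm 1 on the resulting losses, using a fresh sample. Lemmas 4–6 apply to all $[0,1]$-valued losses of arity at most $k$, including constants. Let $f_b$ be the output, overwritten by $b$ on $A$.

Fix $h^*\in\mathcal H$ with worst-group risk at most $\mathsf{OPT}+\varepsilon/2$, and let $b^*$ be its restriction to $A$. Substituting $b^*$ does not change the risks of $h^*$. So (2), with accuracy $\varepsilon/2$, gives
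$$\max_j\hat L_{D_j}(f_{b^*})\le\mathsf{OPT}+\varepsilon.\tag{5}$$

*Step 3: candidates.* Let $B=\lceil4k(k+K)/\varepsilon\rceil$ and $V=A\sqcup(W\times[B])$. Draw independent uniformly random functions $\sigma,\xi:\mathcal X\to[B]$. For each $b$ and each $\psi:V\times[B]\to\mathcal Y$, define
$$F_{b,\psi}(z)=\begin{cases}\psi(z,1)&z\in A,\\ \psi\big((f_b(z),\sigma(z)),\,\xi(z)\big)&z\notin A.\end{cases}$$

We show that some candidate is good. To *fold* an example, keep its points in $A$ and replace each other $z_i$ by $(f_{b^*}(z_i),\sigma(z_i))$. If $\sigma$ is not injective on the example, use $(f_{b^*}(z_i),i)$ instead. This exception has probability at most $k^2/B$. Let $\nu_j$ be the law of the folded example, over both $e\sim D_j$ and $\sigma$.

Consider the instance $I=(V,A,\nu_1,\dots,\nu_g)$. The map that equals $b^*$ on $A$ and sends $(w,i)$ to $w$ is admissible, so (5) gives $\mathrm{lp}(I)\le\mathsf{OPT}+\varepsilon$. Hence some admissible $p'$ has $\max_j\tilde L_{\nu_j}(p')\le\mathrm{gap}_g(\mathsf{OPT}+\varepsilon)$.

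Choose $\psi$ so that the label distribution of $\psi(v,\cdot)$ is within total variation $K/B$ of $p'(v)$, with equality at atoms. This choice does not depend on $\sigma$ or $\xi$. For $F=F_{b^*,\psi}$,
$$\mathbb E_{\sigma,\xi}\,L_{D_j}(F)\le\tilde L_{\nu_j}(p')+\frac{k^2+kK}B\le\mathrm{gap}_g(\mathsf{OPT}+\varepsilon)+\frac\varepsilon4 .$$
The losses of $F$ on two fixed examples are independent unless the examples share a point outside $A$. Two independent draws from $D_j$ do so with probability at most $k\tau$. Thus $\mathrm{Var}\,L_{D_j}(F)\le k\tau$. By Chebyshev's inequality, all $g$ risks are within $\varepsilon/4$ of their means, except with probability $16gk\tau/\varepsilon^2=\delta/4$.

*Step 4: selection.* The number of candidates is bounded independently of $d$. Estimate all their risks to within $\varepsilon/4$ on fresh examples, and return a candidate with the least worst-group estimate. This adds at most $\varepsilon/2$. The total number of calls is $K^{|A|}T$. ∎

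**Remark 2.** The constant $C'$ is at least exponential in $g$ and $1/\varepsilon$ in this proof. For the robust loss, the slightly weaker factor 2 needs only the polynomial resources of Theorem 1. If the plurality label of $f(z_i)$ is not $y$, then $f(z_i)$ gives $y$ probability at most $1/2$. So the plurality vote has loss at most $2\hat\ell(f,e)$ on every example, and (2) applies.

## 5 Optimal Guarantees for Robust and Related Losses

We now evaluate the curves, including two further losses with $\mathcal Y=\{0,1\}$.

In strategic classification (Hardt et al., 2016), an agent is accepted if any of at most $k$ reachable points is accepted. The loss is $\mathbb 1[\max_ia_i\ne y]$. This is also the loss of an instance-level predictor in multiple-instance learning. Predictors that see a whole bag, as in Sabato and Tishby (2012), are outside our model.

In probabilistic robustness (Robey et al., 2022), a few misclassified perturbations are forgiven. The loss is $\mathbb 1[a_i\ne y\text{ for at least }t\text{ of the }k\text{ indices}]$.

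**Theorem 12.**

- **(a)** *For the robust loss, $\mathrm{gap}_1(c)\le(2-2/K)c$, with equality when $k\ge K-1$ and $0\le c\le1/2$.*
- **(b)** *For the robust loss, $\mathrm{gap}_g(c)\le(2-2^{1-k})c$, with equality when $g\ge2$ and $0\le c\le1/2$.*
- **(c)** *For the strategic loss, $\mathrm{gap}_1(c)=\min\{kc,1/2\}$.*
- **(d)** *For probabilistic robustness with $2\le t\le k$, $\mathrm{gap}_1(0)\ge2^{-t}$.*

The roundings in (a) and (c) are classical ones for covering and multiway partitioning (see Hochbaum, 1983; Ene et al., 2013). Theorem 2 shows that no use of the oracle with subexponentially many calls beats them.

*Proof.* Each loss here can be zero. Mixing an example on new points into every group therefore scales $\mathrm{lp}$ and $\mathrm{val}$ by any chosen factor in $[0,1]$. So one extremal instance suffices for each lower bound. For a robust example $e=(\varphi_y,v_1,\dots,v_r)$, put $x=1-\min_ip(v_i)(y)$, and note that $x\le\hat\ell(p,e)$.

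(a) Example 1 gives the lower bound. For the upper bound, draw $\theta$ uniformly from $(1/2,1)$ and a uniform default label $y_0$. Give $v$ the label of probability greater than $\theta$ under $p(v)$ if there is one, and $y_0$ otherwise.

If $y_0\ne y$, the example fails with probability $\min\{2x,1\}$. If $y_0=y$, it fails only when $\theta<x$, which has probability $(2x-1)_+$. Since $1/K\le1-1/K$, the expected loss is at most
$$(1-\tfrac1K)\big(\min\{2x,1\}+(2x-1)_+\big)=(2-\tfrac2K)\,x .$$

(b) Take $k$ points and two labels $y\neq y'$. Group 1 applies $\varphi_y$ to all the points, and the other groups apply $\varphi_{y'}$. Taking $p$ uniform on $\{y,y'\}$ shows $\mathrm{lp}\le1/2$. For any $p'$, we have $\prod_ip'(v_i)(y)\cdot\prod_ip'(v_i)(y')\le4^{-k}$. One of the two products is at most $2^{-k}$, so $\mathrm{val}\ge1-2^{-k}$.

For the upper bound let $\beta=2-2^{1-k}=\sum_{i=0}^{k-1}2^{-i}$. For $w\in\Delta(\mathcal Y)$ put
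$$\omega(y)=\big(1-\beta(1-w(y))\big)_+^{1/k}.$$
We claim that $\sum_y\omega(y)\le1$. This is clear if at most one term is positive. If $n\ge2$ terms are positive, concavity bounds the sum by $n\,(1-\beta(1-1/n))^{1/k}$. This is at most 1 because
$$\beta\ge\sum_{i=0}^{k-1}n^{-i}=\frac{1-n^{-k}}{1-1/n}.$$
So some distribution $w'$ dominates $\omega$, and $w'=w$ if $w$ is a point mass. Applying $w\mapsto w'$ to an admissible $p$ gives an admissible $p'$ with
$$\tilde\ell(p',e)\le1-(1-\beta x)_+^{r/k}\le\beta x .$$

(c) Draw $\theta$ uniformly from $(0,1/k)$ and label $v$ by 1 when $p(v)(1)>\theta$. With $w=\max_ip(v_i)(1)$, the example is accepted with probability $\min\{kw,1\}$. A negative example has $\hat\ell\ge w$, and a positive one has $\hat\ell\ge(1-kw)_+$. In both cases the expected loss is at most $k\hat\ell$. Also, a uniformly random constant predictor has expected loss $1/2$.

For the lower bound, take one $k$-tuple with a uniformly random label, so that $\mathrm{val}=1/2$. Set $p(v)(1)=1/k$ everywhere. For the positive example, couple the labels so that exactly one is 1. For the negative example, make them all equal. Then $\mathrm{lp}\le1/(2k)$.

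(d) Take $n$ free points and, for each label, $k-t$ anchor points. An example has a uniform label $y$, a uniform $t$-tuple of distinct free points, and the anchors of $y$. Let $p$ be correct on anchors and uniform on free points. The uniform distribution on nonconstant strings in $\{0,1\}^t$ has uniform marginals, so $\mathrm{lp}=0$.

Under any assignment, the $t$ free points get the same label with probability at least $2^{1-t}-o(1)$ as $n\to\infty$. In half of those cases that label is wrong. ∎

## 6 Conclusion

For every loss on a bounded number of predictions, an ERM oracle gives exactly the guarantee of the basic LP. Finding the best reduction to ERM thus becomes the task of computing an integrality gap. For robust learning this accounts for the factor 2: it is forced, in the limit of many perturbations, by having either many labels or two groups.

The lower bound concerns black-box reductions, and algorithms that use the structure of a particular class can do better. Two questions remain open. One is whether $\mathrm{gap}_g$ can always be attained with a number of calls polynomial in $g$ and $1/\varepsilon$. The other is what replaces the basic LP for stronger oracles, such as robust ERM.

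## A Supplementary Materials

### A.1 Proof of Lemma 4

Write the minimum in (1) as a minimum over distributions $\lambda$ on $\mathcal Y^r$, with marginals $\lambda_i$. By the minimax theorem,
$$\max_u\Lambda_e(u,f)=\min_\lambda\Big[\mathbb E_\lambda\varphi+\sum_i\mathrm{TV}(\lambda_i,f(z_i))\Big].$$
Restricting to $\lambda$ with marginals $f(z_i)$ shows that this is at most $\hat\ell(f,e)$.

Conversely, take any $\lambda$ and $a\sim\lambda$. By maximal coupling, we can give $a_i$ the law $f(z_i)$ while changing it with probability $\mathrm{TV}(\lambda_i,f(z_i))$. Since $\varphi$ takes values in $[0,1]$, doing so for all $i$ raises its expectation by at most the sum of these probabilities. So the bracket is at least $\hat\ell(f,e)$. ∎

### A.2 Proof of Lemma 5

Let $u_e^t$ and $\pi^t$ be the values at the start of round $t$. Step 3 is projected supergradient ascent on $\Lambda_e(\cdot,h_t)$. The supergradients have squared norm at most $2k$, and every $u$ is within squared distance $kK/4$ of the starting point. The regret is therefore at most $kK/(8\eta)+\eta kT=k\sqrt{KT/2}$ (Zinkevich, 2003). By Lemma 4 and affinity in $f$,
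$$\hat\ell(f,e)=\max_u\frac1T\sum_t\Lambda_e(u,h_t)\le\frac1T\sum_t\Lambda_e(u_e^t,h_t)+k\sqrt{\tfrac K{2T}} .$$
Averaging over $S_j$ gives $\hat L_{S_j}(f)\le\frac1T\sum_tR_j^t+k\sqrt{K/(2T)}$.

The rewards $R^t_j$ lie in $[-k,1]$. The standard regret bound for the Hedge algorithm of Freund and Schapire (1997) gives
$$\max_j\frac1T\sum_tR_j^t\le\frac1T\sum_t\sum_j\pi_j^tR_j^t+(k+1)\sqrt{\tfrac{\ln g}{2T}} .$$
Finally, the choice of $h_t$ and Lemma 4 give, for every $h\in\mathcal H$,
$$\sum_j\pi^t_jR^t_j\le\sum_j\frac{\pi_j^t}m\sum_{e\in S_j}\Lambda_e(u_e^t,h)\le\max_jL_{S_j}(h).\qquad∎$$

### A.3 Proof of Lemma 6

By Lemma 4, $\hat\ell(f,e)$ is a maximum of affine functions of the vector $(f(z_i)(y))_{i,y}$, each with gradient of Euclidean norm at most $\sqrt{kK}$. So it is $\sqrt{kK}$-Lipschitz. With independent uniform signs $\zeta$, the vector contraction inequality (Maurer, 2016) gives
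$$\mathbb E\sup_f\sum_{e\in S_j}\zeta_e\,\hat\ell(f,e)\le\sqrt{2kK}\ \mathbb E\sup_f\sum_{e,i,y}\zeta_{e,i,y}\,f(z_i)(y).$$
The sum on the right is linear in $f$, so its supremum may be taken over $\mathcal H$. It is then a Rademacher sum with at most $mkK$ terms for a class of VC dimension at most $d$. By chaining (Dudley, 1978), its expected supremum is $O(\sqrt{d\,mkK})$.

The Rademacher complexity is thus $O(kK\sqrt{d/m})$. Symmetrization, McDiarmid's inequality and a union bound over $j$ finish the proof. ∎

### A.4 Proof of Lemma 7

Let $B=\lceil k^2/\varepsilon\rceil$, $V=W\times[B]$ and $p(w,i)=w$. Let $P$ be the polytope of distributions $\nu$ over examples on $V$ with $\hat L_\nu(p)\le c$. By definition of the gap, each $\nu\in P$ has an assignment $\psi:V\to\mathcal Y$ with $L_\nu(\psi)\le\mathrm{gap}_1(c)$. By the minimax theorem, there is one random $\psi$ with $\mathbb E\,L_\nu(\psi)\le\mathrm{gap}_1(c)$ for all $\nu\in P$.

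Draw $\psi$ and an independent uniformly random $\sigma:\mathcal X\to[B]$. Output $F(z)=\psi(f(z),\sigma(z))$.

Given $e\sim D$, replace each $z_i$ by $(f(z_i),\sigma(z_i))$ if $\sigma$ is injective on $e$, and by $(f(z_i),i)$ otherwise. Let $\nu$ be the law of the result, over both $e$ and $\sigma$. Then $\hat L_\nu(p)=\hat L_D(f)\le c$, so $\nu\in P$. Injectivity fails with probability at most $k^2/B\le\varepsilon$. Hence
$$\mathbb E\,L_D(F)\le\mathbb E\,L_\nu(\psi)+\varepsilon\le\mathrm{gap}_1(c)+\varepsilon.\qquad∎$$

### A.5 Proof of Lemma 8

In both worlds $h_1,\dots,h_N$ are independent of $(S,h_0)$ and have the same law, so we may ignore them. Let $p_{\min}$ be the least positive value of $p(v)(y)$, and put $\rho=1/(200n)$. Let $n_v(y)$ count the points in the cloud of $v$ that $h_0$ labels $y$. Call $h_0$ *balanced* if $n_v(y)\ge(1-\rho)M_v\,p(v)(y)$ for all $v$ and $y$. This condition always holds at atoms.

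In the planted world, Chebyshev's inequality shows that $h_0$ is unbalanced with probability at most $|V|K/(\rho^2Mp_{\min})$. Given a balanced $h_0$, a collision has probability at most $n^2/((1-\rho)Mp_{\min})$. For a suitable $M=O(n^2)$, these bounds sum to at most $1/200$.

If $h_0$ is balanced, every required label occurs in its cloud. Then $L_{D_j}(h_0)=\hat L_{\nu_j}(p)\le c$ for all $j$, which proves the second claim.

Now fix an outcome $(S,h_0)$ of positive planted probability, with $h_0$ balanced and no collision. Each sampled example has a group $j$, an underlying example $e=(\varphi,v_1,\dots,v_r)$ on $V$, and labels $a$ under $h_0$. The planted probability of the outcome is
$$\mu(h_0)\prod_{\text{examples}}\Big(\nu_j(e)\,\lambda_e(a)\prod_i\frac1{n_{v_i}(a_i)}\Big).$$
Its hybrid probability is the same expression with $M_{v_i}\,p(v_i)(a_i)$ in place of $n_{v_i}(a_i)$. The hybrid probability is therefore at least $(1-\rho)^n\ge1-1/200$ times the planted one. The total variation distance is at most $1/200+1/200$. ∎

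### A.6 Proof of Corollary 3

Kolmogorov et al. (2015, Theorem 5 of the arXiv version) prove that a rational-valued $\Gamma$ has a binary symmetric fractional polymorphism if and only if the basic LP value equals the optimum on every instance. Their instances are unweighted sums of terms. The statement extends to rational weights by repeating terms, and to real weights by continuity. If the polymorphism exists, then $\mathrm{gap}_1(c)\le c$, and Theorem 1 with accuracy $\varepsilon/2$ gives the first claim.

For the converse, we must account for the fact that their terms may repeat a variable. Suppose $\mathrm{lp}=\mathrm{val}$ on all our one-group instances without atoms, and let $J$ be an instance with repetitions. For $n\ge k$, form $J_n$ by making $n$ copies of each variable and filling each term with uniformly random distinct copies. Then $\mathrm{lp}(J_n)=\mathrm{lp}(J)$. One direction copies a solution. The other averages a solution over the copies and uses the convexity of $\hat\ell$.

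By assumption, $J_{kK}$ has an assignment of cost $\mathrm{lp}(J)$. Restrict it to $k$ uniformly chosen copies of each variable. Each restriction is an assignment of $J_k$, so it costs at least $\mathrm{lp}(J)$. The average cost is $\mathrm{lp}(J)$, so every restriction has exactly this cost. By the pigeonhole principle, some restriction is constant on the copies of each variable. It gives an assignment of $J$ of cost $\mathrm{lp}(J)$. Thus the basic LP is exact on all their instances, and the polymorphism exists.

So if there is no such polymorphism, one of our instances has $\mathrm{val}(I)>\mathrm{lp}(I)$. Apply Theorem 2 with $c=\mathrm{lp}(I)$, $\varepsilon_0=(\mathrm{val}(I)-c)/2$ and $s=c+\varepsilon_0$. ∎
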